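# Linear Error Bounds, Pointwise Lipschitz Selections, and Hausdorff Strong Unicity on Finite Sets

Claude

*Autonomous unpublished manuscript*

We study best uniform approximation of a function from a finite set into Euclidean space by elements of an arbitrary $n$-dimensional subspace. The order of Hausdorff strong unicity can be $2^n$, yet the strict best approximation always obeys a linear error bound in terms of a Kolmogorov-type residual. Hence it is a pointwise Lipschitz selection of the metric projection, and the Pólya algorithm converges to it at the sharp rate $(\log p)/p$, with constants depending on the function. We also find the exact pointwise Hölder exponent of the metric projection. Finally, one half of Hoffman's theorem is proved for small consistent perturbations of any convex quadratic system, with no constraint qualification.

## 1. INTRODUCTION

Let $I=\{1,\dots,r\}$, and let $|\cdot|$ and $\langle\cdot,\cdot\rangle$ be the Euclidean norm and inner product. We give the space $C(I,\mathbb R^m)$ of functions from $I$ to $\mathbb R^m$ the norm $\|f\|:=\max_{i\in I}|f(i)|$. Complex-valued functions correspond to $m=2$. Throughout, $G$ is an arbitrary subspace of dimension $n\ge1$, with metric projection

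$$P_G(f):=\{g\in G:\|f-g\|=\operatorname{dist}(f,G)\}.$$

The set $P_G(f)$ is Hausdorff strongly unique of order $\alpha$ if, for some $\gamma>0$,

$$\|f-g\|^\alpha\ge\operatorname{dist}(f,G)^\alpha+\gamma\operatorname{dist}(g,P_G(f))^\alpha\qquad\text{for } g\in G.\tag{1}$$

Inequalities of this kind go back to Newman and Shapiro [18]. Bartelt and Li [3] identified (1) with an error bound of Hoffman's type [13, 23] for a system of convex quadratic inequalities. They showed that $\alpha=1$ is possible exactly when the system satisfies Abadie's constraint qualification. In [4] they proved that the least order is always a power of $2$. It can equal $2^n$ even for $m=2$ (Example 7).

The traditional use of (1) is to prove stability. If $f$ is changed by $\delta$, the new best approximations lie within $O(\delta^{1/\alpha})$ of $P_G(f)$. Likewise, the best $\ell_p$ approximation lies within $O(p^{-1/\alpha})$ of $P_G(f)$.

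For $m=1$ everything is of first order. The map $P_G$ is Lipschitz [15], and Rice's strict best approximation [19] is a Lipschitz selection of it [12]. The best $\ell_p$ approximations converge to this selection [9] at the rate $1/p$ [11]. For $m\ge2$, Bartelt and Swetits [5, 6] proved that $P_G$ is pointwise Lipschitz if $G$ is a generalized Haar subspace. In that case best approximations are unique and $\alpha\le2$. The standard Lipschitz estimates of nonlinear programming [20] assume a second-order sufficient condition, which also forces $\alpha\le2$. To our knowledge, only estimates of Hölder type have been available for general $G$.

Our purpose is to show that first-order stability needs neither the Haar condition nor a constraint qualification. Let $\sigma(f)$ be the strict best approximation. We introduce a residual $\kappa(f-g)$ that measures how far the error function is from satisfying a lexicographic Kolmogorov criterion. The main result (Theorem 5) is

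$$\tfrac12\kappa(f-g)\le\|g-\sigma(f)\|\le\Lambda\,\kappa(f-g)\qquad\text{for } g\in G,$$

whatever the order in (1). The constant $\Lambda$ is explicit, and it depends on $f$ only through the directions of the vectors $f(i)-\sigma(f)(i)$.

It follows that $\sigma$ is pointwise Lipschitz and has one-sided directional derivatives at every $f$ (Theorem 6). With this we determine the exact Hölder exponent of the set-valued map $P_G$ at each $f\notin G$ (Theorem 9). It is either $1/\alpha$ or $2/\alpha$, where $\alpha$ is the least order in (1), and a strong Kolmogorov criterion decides when it equals $1$ (Corollary 10). We then show that the Pólya algorithm converges at the rate $(\log p)/p$, and we characterize when the logarithm is needed (Theorems 11 and 12).

The last section gives the counterpart in optimization. Every solution of a convex quadratic system lies within a linear distance of the solution set of any slightly shifted system that is still consistent (Theorem 13). This fails for convex quartic polynomials.

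## 2. STRICT BEST APPROXIMATION VERSUS THE KOLMOGOROV CRITERION

For $g\in G$, arrange the numbers $|f(i)-g(i)|$ in decreasing order. We call $g$ a *strict best approximation* to $f$ if this list is lexicographically minimal. For $e\in C(I,\mathbb R^m)$ and nonzero $v\in G$, put $\operatorname{supp}v:=\{i:v(i)\ne0\}$ and

$$M(e,v):=\max_{i\in\operatorname{supp}v}|e(i)|,\qquad E(e,v):=\{i\in\operatorname{supp}v:|e(i)|=M(e,v)\}.$$

**LEMMA 1.** *Every $f$ has exactly one strict best approximation $\sigma(f)$. For $g\in G$ and $e=f-g$, the following statements are equivalent.*

(i) $g=\sigma(f)$.

(ii) $\min_{i\in E(e,v)}\langle e(i),v(i)\rangle\le0$ *for every nonzero* $v\in G$.

*Moreover, every function in $P_G(f)$ agrees with $\sigma(f)$ on*

$$J(f):=\{i\in I:|f(i)-\sigma(f)(i)|=\operatorname{dist}(f,G)\}.$$

*Proof.* Existence follows by minimizing the entries of the list one after another over the compact set $P_G(f)$.

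The error functions $e$ and $e-tv$ agree outside $\operatorname{supp}v$. So if $M(e,v)\ne M(e-tv,v)$, the one with the smaller value has the lexicographically smaller list. If (ii) fails for $v$, then $M(e-tv,v)<M(e,v)$ for small $t>0$, and $g$ is not strict. If (ii) holds, then each $v\ne0$ has an index $i\in E(e,v)$ with $|e(i)-v(i)|^2\ge|e(i)|^2+|v(i)|^2$. Hence

$$M(e-v,v)>M(e,v),\tag{2}$$

and $g$ is the only strict best approximation.

Finally, let $g=\sigma(f)$. If $\operatorname{supp}v$ meets $J(f)$, then (2) gives $g+v\notin P_G(f)$. ∎

*Remark.* Thus $J(f)$ is the common extreme point set used in [3]. Lemma 1 is of a familiar type; compare Kohlberg's criterion for the nucleolus [14] and the tight extensions of Sheffield and Smart [21]. We need a quantitative form of it.

**DEFINITION 2.** The *Kolmogorov residual* of $e\in C(I,\mathbb R^m)$ is

$$\kappa(e):=\sup_{0\ne v\in G}\ \min_{i\in\operatorname{supp}v}\ \max\left\{M(e,v)-|e(i)|,\ \frac{\langle e(i),v(i)\rangle}{|v(i)|}\right\}.$$

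Clearly $\kappa\ge0$, and Lemma 1 says that $\kappa(f-g)=0$ if and only if $g=\sigma(f)$. Both expressions in braces are $2$-Lipschitz in $e$, so

$$|\kappa(e)-\kappa(\tilde e)|\le2\|e-\tilde e\|.\tag{3}$$

## 3. A LINEAR ERROR BOUND AND A POINTWISE LIPSCHITZ SELECTION

In Sections 3–5 we fix $f$ and write

$$g^*=\sigma(f),\qquad e^*=f-g^*,\qquad d=\operatorname{dist}(f,G).$$

Let $s_i=e^*(i)/|e^*(i)|$, with $s_i=0$ if $e^*(i)=0$. Let $\mathcal N$ be the family of seminorms

$$v\mapsto|v(i)|,\qquad v\mapsto|\langle s_i,v(i)\rangle|\qquad(i\in I)$$

on $G$. Each of them is at most $\|v\|$. Let $\chi\ge1$ be the least number such that

$$\operatorname{dist}\bigl(u,\{v\in G:N(v)=0\text{ for }N\in\mathcal M\}\bigr)\le\chi\max_{N\in\mathcal M}N(u)\tag{4}$$

for all $u\in G$ and all nonempty $\mathcal M\subset\mathcal N$. This is a Hoffman constant for systems of *linear equations*. It is finite because norms on a finite-dimensional quotient space are equivalent. Put

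$$\Lambda:=9\,(17\chi)^n.$$

We first round a vector so that its small seminorms vanish exactly. The search for a gap between scales is a standard device, used for instance in [22].

**LEMMA 3.** *For every nonzero $u\in G$ there are a nonzero $v\in G$ and $\gamma>0$ such that*

$$\|u-v\|\le\gamma/16,\qquad\|u\|\le\Lambda\gamma/8,$$

*and each $N\in\mathcal N$ satisfies either $N(v)=0$ or $N(v)\ge\gamma$.*

*Proof.* Let $\tau_k=(17\chi)^{-k}\|u\|$. Let $V_k$ be the common kernel of those $N$ with $N(u)\le\tau_k$, where $V_k=G$ if there are none. Then $V_1\subset V_2\subset\cdots$, and $\operatorname{dist}(u,V_k)\le\chi\tau_k$ by (4). In particular $V_1\ne\{0\}$. So $V_k=V_{k+1}$ for some $1\le k\le n$.

Choose $v\in V_{k+1}$ with $\|u-v\|\le\chi\tau_{k+1}=\tau_k/17$, and put $\gamma=16\tau_k/17$. Then $v\ne0$ and both displayed inequalities hold. If $N(v)\ne0$, then $N(u)>\tau_k$ because $v\in V_k$. Hence $N(v)\ge\tau_k-\tau_k/17=\gamma$. ∎

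**LEMMA 4.** *Let $g\in G\setminus\{g^*\}$ and $e=f-g$. There are a nonzero $v\in G$ and $\varepsilon\ge\|g-g^*\|/\Lambda$ such that every $j\in\operatorname{supp}v$ satisfies $|v(j)|\ge\|v\|/\Lambda$ and*

$$\langle e(j),v(j)\rangle>\varepsilon|v(j)|\qquad\text{or}\qquad|e(j)|<M(e,v)-\varepsilon.\tag{5}$$

*Proof.* Apply Lemma 3 to $u=g^*-g$, and let $\varepsilon=\gamma/8$. Then $\varepsilon\ge\|u\|/\Lambda$ and $\|v\|\le\Lambda\gamma$, while $|v(j)|\ge\gamma$ on $\operatorname{supp}v$. It remains to prove (5). Since $e=e^*+u$,

$$\|e-(e^*+v)\|\le\gamma/16.\tag{6}$$

Let $a=M(e^*,v)$. Lemma 1, applied to $g^*$ and $-v$, gives $i\in E(e^*,v)$ with $\langle e^*(i),v(i)\rangle\ge0$. Thus $|e^*(i)+v(i)|\ge a$, and

$$M(e,v)\ge a-\gamma/16.\tag{7}$$

Suppose that the first alternative in (5) fails at $j\in\operatorname{supp}v$. By (6),

$$\langle e^*(j)+v(j),v(j)\rangle\le\tfrac3{16}\gamma|v(j)|\le\tfrac3{16}|v(j)|^2.$$

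With $a_j=|e^*(j)|$ and $b=-\langle s_j,v(j)\rangle$, this reads $|v(j)|^2\le\frac{16}{13}a_jb$. In particular $a_j>0$ and $b>0$. But $b$ is the value at $v$ of a seminorm in $\mathcal N$, so $b\ge\gamma$. Now

$$|e^*(j)+v(j)|^2=a_j^2-2a_jb+|v(j)|^2\le a_j^2-\tfrac{10}{13}a_jb.$$

Using $\sqrt{1-t}\le1-t/2$, we get

$$|e^*(j)+v(j)|\le a_j-\tfrac5{13}b\le a-\tfrac5{13}\gamma.$$

By (6) and (7),

$$M(e,v)-|e(j)|\ge\left(\tfrac5{13}-\tfrac18\right)\gamma>\varepsilon,$$

which is the second alternative. ∎

**THEOREM 5 (Linear Error Bound).** *For every subspace $G$ and every $f\in C(I,\mathbb R^m)$,*

$$\tfrac12\kappa(f-g)\le\|g-\sigma(f)\|\le\Lambda\,\kappa(f-g)\qquad\text{for } g\in G.$$

*Proof.* The first inequality follows from (3) and $\kappa(e^*)=0$. If $g\ne g^*$, the vector $v$ of Lemma 4 shows that $\kappa(f-g)\ge\varepsilon\ge\|g-g^*\|/\Lambda$. ∎

**THEOREM 6.** *For every $G$ and $f$, with the constant $\Lambda$ belonging to $f$,*

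$$\|\sigma(\tilde f)-\sigma(f)\|\le2\Lambda\|\tilde f-f\|\qquad\text{for }\tilde f\in C(I,\mathbb R^m).\tag{8}$$

*Moreover, $\lim_{t\to0+}(\sigma(f+th)-\sigma(f))/t$ exists for every $h\in C(I,\mathbb R^m)$, and $\sigma$ is Lipschitz on every line segment.*

*Proof.* Since $\kappa(\tilde f-\sigma(\tilde f))=0$, (3) gives $\kappa(f-\sigma(\tilde f))\le2\|\tilde f-f\|$. Now (8) follows from Theorem 5.

By Lemma 1(ii) and the Tarski–Seidenberg theorem [8], $\sigma$ is semialgebraic. So each coordinate of $t\mapsto\sigma(f+th)$ is continuous and semialgebraic. Off a finite set it has a derivative, which is piecewise monotone and therefore has one-sided limits in $[-\infty,\infty]$ at every point. By the mean value theorem these are also the limits of the one-sided difference quotients. They are finite by (8), applied at that point. Thus one-sided derivatives exist everywhere, and the derivative is bounded on bounded intervals. ∎

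*Remark.* If $m=1$, then $\chi$ does not depend on $f$, and we recover the global Lipschitz continuity of $\sigma$ [12]. If $G$ is a generalized Haar subspace, then $P_G(f)=\{\sigma(f)\}$, and we recover [6] with an explicit constant.

For $m\ge2$ there may be no locally Lipschitz selection, as the familiar example of Chebyshev centers shows. Let $G$ consist of the constant functions from three points into $\mathbb R^2$. For small $t>0$, compare the data

$$(-1,0),\ (1,t),\ (1,-t)\qquad\text{and}\qquad(-1,0),\ (1,t),\ (1-2t^2,-t).$$

The first center lies on the horizontal axis, and the second is $(0,t/2)$. The data differ by only $2t^2$.

**EXAMPLE 7.** Let $m=2$, $n\ge2$, $r=2n$, $K\ge1$, and $f\equiv(1,0)$. Let $G=\{g_x:x\in\mathbb R^n\}$, where $x_0:=0$ and

$$g_x(i)=(Kx_{i-1},x_i),\qquad g_x(n+i)=(x_i,0)\qquad\text{for }1\le i\le n.$$

The error at the point $1$ is at least $1$, so $d=1$. If $\|f-g_x\|\le1+\delta$ with $0\le\delta\le1$, then $x_i^2\le3\delta+2Kx_{i-1}$. Hence $P_G(f)=\{0\}$ and $\|g_x\|=O(\delta^{2^{-n}})$. On the other hand, $x_i=t^{2^{n-i}}$ with small $t>0$ gives $\|g_x\|\ge t$ and $\|f-g_x\|^2=1+t^{2^n}$. So the least order in (1) is $2^n$. In particular, the order $2^{m+1}$ stated in [3, Theorem 10] is not valid in general. We do not use that theorem.

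The same example shows that $\Lambda$ must grow exponentially with $n$. Each seminorm in $\mathcal N$ dominates $|x_j|$ for every variable $x_j$ that it involves. Setting these variables to zero shows that $\chi\le2K$, and the seminorm $|x_1|$ shows that $\chi\ge K$.

Obtain $\tilde f$ from $f$ by changing the values at $n+1,\dots,2n$ to $(1+\delta,0)$. Let $g_x=\sigma(\tilde f)$ and $e=\tilde f-g_x$. By (8), $x=O(\delta)$. Apply Lemma 1(ii) to the function $v$ corresponding to the $i$th unit vector. For small $\delta$, the number $\langle e(j),v(j)\rangle$ is positive at every point of $\operatorname{supp}v$ other than $i$. Therefore $|e(i)|\ge|e(n+i)|$, that is,

$$x_i\ge Kx_{i-1}+\delta-O(\delta^2).$$

So the best constant in (8) is at least $K^{n-1}\ge(\chi/2)^{n-1}$.

## 4. HAUSDORFF STRONG UNICITY VERSUS CONTINUITY OF THE METRIC PROJECTION

In this section $f\notin G$, and $H$ denotes Hausdorff distance. We first show that every best approximation inherits the stability of the strict one.

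**LEMMA 8.** *There is a constant $L$, depending on $f$ and $G$, such that*

$$\operatorname{dist}(g,P_G(\tilde f))\le L\|\tilde f-f\|\qquad\text{for } g\in P_G(f),\ \tilde f\in C(I,\mathbb R^m).$$

*Proof.* If $J(f)=I$, then $g=g^*$ and (8) applies. Otherwise let $\Delta=d-\max_{i\notin J(f)}|e^*(i)|>0$, and put

$$\delta=\|\tilde f-f\|,\qquad t=\min\{1,\ 2(1+\Lambda)\delta/\Delta\},\qquad\tilde g=\sigma(\tilde f)+(1-t)(g-g^*).$$

Then $\|\tilde g-g\|\le2\Lambda\delta+2dt$, so it suffices to show that $\tilde g\in P_G(\tilde f)$.

This is clear if $t=1$. Let $t<1$. On $J(f)$ we have $\tilde g=\sigma(\tilde f)$ by Lemma 1. For $i\notin J(f)$, (8) gives

$$|\tilde f(i)-\tilde g(i)|\le(1+2\Lambda)\delta+t(d-\Delta)+(1-t)d=d-\delta\le\operatorname{dist}(\tilde f,G).\quad∎$$

For a subspace $F\ne\{0\}$ and $e\notin F$, define

$$\omega(\delta;e,F):=\max\{\operatorname{dist}(v,P_F(e)):v\in F,\ \|e-v\|\le\operatorname{dist}(e,F)+\delta\}.$$

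This function of $\delta$ is semialgebraic, is at least $\delta$, and tends to $0$ with $\delta$. Hence [8] it is asymptotic to a positive multiple of $\delta^{1/\alpha(e,F)}$ for some $\alpha(e,F)\ge1$.

By [3, Theorem 7], (1) is equivalent to an inequality $\|f-g\|\ge d+\gamma'\operatorname{dist}(g,P_G(f))^\alpha$ for $g$ near $P_G(f)$, with $\gamma'>0$. So $\alpha(e,F)$ is the least order of Hausdorff strong unicity of $P_F(e)$. By the main theorem of [4], it equals $2^s$ for an integer $s\ge0$. For $F=\{0\}$ we set $\omega=0$ and $\alpha=1$.

Call a nonempty set $T\subset J(f)$ *critical* for $f$ if there are $\theta_i>0$ with $\sum_{i\in T}\theta_i=1$ and

$$\sum_{i\in T}\theta_i\langle e^*(i),u(i)\rangle=0\qquad\text{for } u\in G.\tag{9}$$

Critical sets exist by the classical characterization of best approximations [3, Theorem 4]. From (9) we get

$$\sum_{i\in T}\theta_i|e^*(i)-u(i)|^2=d^2+\sum_{i\in T}\theta_i|u(i)|^2\qquad\text{for } u\in G.\tag{10}$$

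Let $G_T:=\{v\in G:v=0\text{ on }T\}$. By Lemma 1,

$$\operatorname{dist}(e^*,G_T)=d,\qquad P_{G_T}(e^*)=P_G(f)-g^*.\tag{11}$$

**THEOREM 9.** *Let $f\notin G$, and let $\beta$ be the maximum of $\alpha(e^*,G_T)$ over all critical sets $T$. There are $c_1,c_2>0$ such that, for all small $\delta>0$,*

$$c_1\delta^{1/\beta}\le\sup_{\|\tilde f-f\|\le\delta}H\bigl(P_G(\tilde f),P_G(f)\bigr)\le c_2\delta^{1/\beta}.\tag{12}$$

*Moreover, $\beta$ equals either $\alpha(f,G)$ or $\alpha(f,G)/2$.*

*Proof.* We claim that $J(\tilde f)$ contains a critical set for $f$ whenever $\tilde f$ is close to $f$. Otherwise there are $f_k\to f$ with a common critical set $T'$ that contains no critical set for $f$. By (8), $f_k-\sigma(f_k)\to e^*$, so $T'\subset J(f)$. A subsequence of the corresponding multipliers converges. The support of its limit is a critical set for $f$ inside $T'$, a contradiction.

*Upper bound.* Let $\|\tilde f-f\|\le\delta$ and $g\in P_G(\tilde f)$, and take a set $T\subset J(\tilde f)$ that is critical for $f$. By Lemma 1, $g=\sigma(\tilde f)$ on $T$. Thus $|g(i)-g^*(i)|\le2\Lambda\delta$ on $T$. By (4) there is $v\in G_T$ with $\|g-g^*-v\|\le2\chi\Lambda\delta$. Since $\|f-g\|\le d+2\delta$, (11) gives

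$$\operatorname{dist}(g,P_G(f))\le2\chi\Lambda\delta+\omega\bigl((2+2\chi\Lambda)\delta;e^*,G_T\bigr)=O(\delta^{1/\beta}).$$

Lemma 8 bounds the other half of the Hausdorff distance.

*Lower bound.* Adding to $f$ an element of $G$ of norm $\delta$ translates the compact set $P_G(f)$ by that element. So the supremum in (12) is at least $\delta$.

Next let $T$ be critical. Define $\tilde f(i)=f(i)+\delta s_i$ on $T$, and $\tilde f=f$ elsewhere. Expanding squares as in (10), we obtain $\operatorname{dist}(\tilde f,G)\ge d+\delta$. Hence $g^*+v\in P_G(\tilde f)$ for every $v\in G_T$ with $\|e^*-v\|\le d+\delta$. By (11), the supremum is at least $\omega(\delta;e^*,G_T)$. This proves (12).

*The value of $\beta$.* Write $\alpha=\alpha(f,G)$ and $\alpha_T=\alpha(e^*,G_T)$. By (11), $\alpha_T\le\alpha$. If $u\in G$ and $\|e^*-u\|\le d+\delta$, then (10) shows that $u=O(\sqrt\delta)$ on $T$. So $u$ is within $O(\sqrt\delta)$ of some $v\in G_T$, and $\|e^*-v\|\le d+O(\sqrt\delta)$. It follows that

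$$\operatorname{dist}(g^*+u,P_G(f))=O(\delta^{1/(2\alpha_T)}).$$

Thus $\alpha/2\le\alpha_T\le\alpha$ for every $T$. Since $\alpha$ and $\alpha_T$ are powers of $2$, the assertion follows. ∎

*Remark.* Both values occur. In Example 7 the only critical set is $\{1\}$, and $\beta=2^{n-1}=\alpha/2$. If we adjoin a point at which $f=(1,0)$ and all of $G$ vanishes, that point forms a critical set and $\beta=\alpha$.

**COROLLARY 10.** *For $f\notin G$, the following statements are equivalent.*

(i) $H(P_G(\tilde f),P_G(f))=O(\|\tilde f-f\|)$ *as* $\tilde f\to f$.

(ii) $H(P_G(\tilde f),P_G(f))=o(\|\tilde f-f\|^{1/2})$ *as* $\tilde f\to f$.

(iii) *For every critical set $T$, the system $|e^*(i)-v(i)|^2\le d^2$, $i\in I$, in the unknown $v\in G_T$ satisfies Abadie's constraint qualification.*

(iv) $\max_{i\in J(f)}\langle e^*(i),v(i)\rangle>0$ *for every $v\in G$ that vanishes on some critical set but not on all of $J(f)$.*

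*Proof.* By Theorem 9, each of (i) and (ii) is equivalent to $\beta=1$. This means that every $P_{G_T}(e^*)$ is Hausdorff strongly unique of order $1$. By [3, Theorem 14], order $1$ is equivalent both to Abadie's constraint qualification and to the inequality in (iv) for all elements of the subspace that do not vanish on the common extreme point set. By (11), that set is $J(f)$ for each pair $(e^*,G_T)$. ∎

## 5. THE RATE OF THE PÓLYA ALGORITHM

For $2\le p<\infty$, let $g_p$ be the unique minimizer of $\sum_i|f(i)-g(i)|^p$ over $G$. Its error $e_p=f-g_p$ satisfies $\|e_p\|\le r^{1/p}d$ and

$$\sum_{i\in I}|e_p(i)|^{p-2}\langle e_p(i),v(i)\rangle=0\qquad\text{for } v\in G.\tag{13}$$

For the closely related exponential penalty, Alvarez [1] proved convergence to the lexicographic minimizer for analytic convex functions. Our concern is the rate.

**THEOREM 11.** *For every $G$, every $f$, and every $p\ge2$,*

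$$\|g_p-\sigma(f)\|\le\Lambda\,r^{1/p}\operatorname{dist}(f,G)\,\frac{\log(r\Lambda p)}{p-1}.$$

*Proof.* Assume $g_p\ne g^*$, take $v$ and $\varepsilon$ from Lemma 4, and let $M=M(e_p,v)$. At an index in $E(e_p,v)$ the first alternative in (5) holds. Hence $M>\varepsilon$, and the corresponding term of (13) exceeds $M^{p-2}\varepsilon\|v\|/\Lambda$. By (5), every negative term has absolute value at most $(M-\varepsilon)^{p-1}\|v\|$. So $t=\varepsilon/M$ satisfies

$$t\le r\Lambda(1-t)^{p-1}\le r\Lambda\exp(-(p-1)t).$$

With $y=(p-1)t$ we have $y\exp y\le r\Lambda p$. Since $\log(r\Lambda p)\ge1$, this gives $y\le\log(r\Lambda p)$. Finally, $\|g_p-g^*\|\le\Lambda\varepsilon=\Lambda Mt$ and $M\le r^{1/p}d$. ∎

**THEOREM 12.** *The limit $z=\lim_{p\to\infty}(p/\log p)(g_p-\sigma(f))$ exists in $G$, and the following statements are equivalent.*

(i) $z=0$.

(ii) $\|g_p-\sigma(f)\|=O(1/p)$.

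(iii) *For every nonzero $v\in G$, the numbers $\langle e^*(i),v(i)\rangle$, $i\in E(e^*,v)$, either all vanish or take both signs.*

*Proof.* The map $p\mapsto(p/\log p)(g_p-g^*)$ is bounded by Theorem 11. It is definable in the real exponential field, which is o-minimal [24]. Its coordinates are therefore eventually monotone [10], and the limit exists.

Write $u_p=g^*-g_p$ and $\lambda=\|u_p\|$, so that $e_p=e^*+u_p$ and $\lambda\to0$. For a fixed $v\ne0$ with $a:=M(e^*,v)>0$, put

$$E=E(e^*,v),\qquad b_i=\langle e^*(i),v(i)\rangle,\qquad w_i=(|e_p(i)|/a)^{p-2}.$$

At the points of $\operatorname{supp}v\setminus E$ we have $|e^*(i)|<a$. So (13) gives, for some $0<q<1$,

$$\sum_{i\in E}w_i\bigl(b_i+\langle u_p(i),v(i)\rangle\bigr)=O(q^p).\tag{14}$$

(i) $\Rightarrow$ (iii). Suppose that (iii) fails for $v$. Then $a>0$. After changing the sign of $v$ if necessary, all $b_i$ with $i\in E$ are nonnegative and one is positive. There is $c>0$ such that $|\log w_i|\le cp\lambda$ for $i\in E$ and large $p$. By (14) and Theorem 11,

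$$\exp(-2cp\lambda)=O(\lambda+q^p)=O((\log p)/p).$$

Hence $\liminf p\lambda/\log p\ge1/(2c)$, and $z\ne0$.

(iii) $\Rightarrow$ (ii). Otherwise there is a sequence $p\to\infty$ along which $p\lambda\to\infty$ and $u_p/\lambda\to v\ne0$. For $i\in\operatorname{supp}v$ and large $p$,

$$\langle u_p(i),v(i)\rangle=\lambda(|v(i)|^2+o(1))>0.\tag{15}$$

If $M(e^*,v)=0$, this contradicts (13). So (14) applies, and

$$\log w_i=p\lambda\,(b_i/a^2+o(1))\qquad\text{for } i\in E.$$

In (14), terms with $b_i<0$ tend to $0$, terms with $b_i=0$ are positive, and terms with $b_i>0$ tend to $+\infty$. Hence no $b_i$ is positive, and by (iii) they all vanish. Since $1/p\le\lambda\to0$, (15) now shows that the left side of (14) is at least $\exp(-o(p))$. This is a contradiction.

The implication (ii) $\Rightarrow$ (i) is clear. ∎

*Remark.* For $m=1$, condition (iii) follows from Lemma 1 applied to $\pm v$, and we recover the rate $1/p$ of [11]. In Example 7, the first unit vector gives the numbers $0$, $K$, and $1$. So the rate there is exactly $(\log p)/p$, whereas (1) yields only $p^{-2^{-n}}$.

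## 6. HOFFMAN'S THEOREM VERSUS ABADIE'S CONSTRAINT QUALIFICATION

Let $h_1,\dots,h_r$ be convex functions on $\mathbb R^n$. We allow each inequality to be translated and its right-hand side to be changed. For $\pi=(y_i,c_i)_{i\in I}$ with $y_i\in\mathbb R^n$ and $c_i\in\mathbb R$, put

$$|\pi|:=\max_i\max\{|y_i|,|c_i|\},\qquad S(\pi):=\{x:h_i(x-y_i)\le c_i\text{ for } i\in I\}.$$

Assume $S(0)\ne\emptyset$. For affine $h_i$, Hoffman's theorem [13] shows that each of $S(0)$ and $S(\pi)$ lies within $O(|\pi|)$ of the other, provided that $S(\pi)\ne\emptyset$.

For convex quadratic $h_i$, lower semicontinuity with respect to the right-hand side is known [2, 17]. We show that it holds at a linear rate. The first half of the proof applies, at an infinitesimal scale, the retraction argument that [7, 17] use along unbounded sequences.

**THEOREM 13.** *Suppose that each $h_i$ is convex and twice continuously differentiable, and that the null space of $\nabla^2h_i(x)$ does not depend on $x$. Then for every $\bar x\in S(0)$ there are $L,\delta>0$ such that*

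$$\operatorname{dist}(\bar x,S(\pi))\le L|\pi|\qquad\text{whenever }|\pi|\le\delta\text{ and }S(\pi)\ne\emptyset.\tag{16}$$

*If the $h_i$ are convex quadratic functions, then $L$ and $\delta$ can be chosen independently of $\bar x$, even if $S(0)$ is unbounded.*

*Proof.* Suppose that (16) fails. Then there are $\pi_k=(y_{ik},c_{ik})\to0$ such that $t_k=\operatorname{dist}(\bar x,S(\pi_k))$ is finite and $t_k/|\pi_k|\to\infty$.

We may assume that $t_k\to0$. Indeed, the graph of $S$ is closed and convex. So $s\mapsto\operatorname{dist}(\bar x,S(s\pi_k))$ is finite, convex, and lower semicontinuous on $[0,1]$, and hence continuous. If $t_k>|\pi_k|^{1/2}$, replace $\pi_k$ by a multiple $s\pi_k$ at which this function equals $|\pi_k|^{1/2}$.

Let $x_k$ be the point of $S(\pi_k)$ nearest to $\bar x$. Passing to a subsequence, let $(x_k-\bar x)/t_k\to w$, where $|w|=1$. Then $x_k-y_{ik}=\bar x+t_kw+o(t_k)$.

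If $h_i(\bar x)<0$, the $i$th inequality is strict at $x_k$ for large $k$. If $h_i(\bar x)=0$, then

$$0\ge h_i(x_k-y_{ik})-c_{ik}=t_k\bigl(\langle\nabla h_i(\bar x),w\rangle+o(1)\bigr).$$

So either the inequality is again strict for large $k$, or $\langle\nabla h_i(\bar x),w\rangle=0$. Consider the latter case. If $\nabla^2h_i(\bar x)w=0$, the hypothesis gives $\langle\nabla h_i(x),w\rangle=0$ for all $x$, so $h_i$ is constant in the direction $w$. If $\nabla^2h_i(\bar x)w\ne0$, then for large $k$

$$\langle\nabla h_i(x_k-y_{ik}),w\rangle=t_k\bigl(\langle\nabla^2h_i(\bar x)w,w\rangle+o(1)\bigr)>0.$$

Consequently, for large $k$ we have $x_k-sw\in S(\pi_k)$ for all sufficiently small $s>0$. These points are nearer to $\bar x$ than $x_k$ is, a contradiction. This proves (16).

Now let the $h_i$ be quadratic, and let $J$ be the set of $i$ such that $h_i=0$ on $S(0)$. By averaging points of $S(0)$ and translating, we may assume that $0\in S(0)$ and $h_i(0)<0$ for $i\notin J$. Write

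$$h_i(x)=|A_ix|^2+\langle b_i,x\rangle+h_i(0).$$

For $i\in J$ and $x\in S(0)$, the function $h_i$ vanishes on the segment $[0,x]$. Hence $S(0)$ lies in the subspace

$$V=\{x:A_ix=0\text{ and }\langle b_i,x\rangle=0\text{ for } i\in J\}.$$

Suppose that there are no uniform constants. Then there are $x_k\in S(0)$ and consistent perturbations $\pi_k$ such that $\delta_k=|\pi_k|\to0$ and $\operatorname{dist}(x_k,S(\pi_k))/\delta_k\to\infty$. By (16) at the origin, there are $u_k\in S(\pi_k)$ with $|u_k|=O(\delta_k)$.

Pass to a subsequence along which each of $|A_ix_k|$ and $|\langle b_i,x_k\rangle|$ is either bounded or tends to infinity. If $|A_ix_k|\to\infty$, assume also that $A_ix_k/|A_ix_k|\to z_i$. Let $U\subset V$ be the common kernel of those maps $A_i$ and $\langle b_i,\cdot\rangle$ that stay bounded along the sequence.

Write $x_k=w_k+\rho_k$ with $w_k\in U$ and $\rho_k\perp U$. Then $\rho_k$ is bounded and lies in $V$. For a sufficiently large fixed $k_0$, the vector $w=w_{k_0}$ satisfies $\langle z_i,A_iw\rangle>0$ whenever $|A_ix_k|\to\infty$. With positive constants $K_1,K_2$ to be chosen, put

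$$\tilde x_k=x_k+u_k-\delta_k(K_1\rho_k+K_2w).$$

We check the $i$th inequality at $\tilde x_k$ for large $k$.

(a) Let $i\in J$. Since $\tilde x_k-u_k\in V$, we have $h_i(\tilde x_k-y_{ik})=h_i(u_k-y_{ik})\le c_{ik}$.

(b) Let $i\notin J$, with $A_ix_k$ and $\langle b_i,x_k\rangle$ bounded. Then $h_i$ is invariant under $U$, so $h_i(\rho_k)\le0$. By convexity,

$$h_i(\tilde x_k-y_{ik})=h_i\bigl((1-K_1\delta_k)\rho_k+u_k-y_{ik}\bigr)\le\delta_k\bigl(K_1h_i(0)+C_1\bigr),$$

where $C_1$ does not depend on $K_1$ or $K_2$. Fix $K_1$ so that the right side is at most $-\delta_k\le c_{ik}$ for all such $i$.

(c) Let $A_ix_k$ be bounded and $\langle b_i,x_k\rangle$ be unbounded. Since $h_i(x_k)\le0$, we have $\langle b_i,x_k\rangle\to-\infty$. Thus $h_i(\tilde x_k-y_{ik})\to-\infty$.

(d) Let $|A_ix_k|\to\infty$. Expanding at $x_k$ and using $h_i(x_k)\le0$, we get

$$h_i(\tilde x_k-y_{ik})\le2\delta_k|A_ix_k|\bigl(C_2-K_2\langle z_i,A_iw\rangle+o(1)\bigr),$$

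where $C_2$ does not depend on $K_2$. Fix $K_2$ so that the right side is eventually at most $-\delta_k$ for all such $i$.

Thus $\tilde x_k\in S(\pi_k)$ and $|\tilde x_k-x_k|=O(\delta_k)$, a contradiction. ∎

Abadie's constraint qualification is therefore needed only for the opposite inclusion.

**COROLLARY 14.** *Let the $h_i$ be convex quadratic functions with $S(0)\ne\emptyset$, and consider perturbations with all $y_i=0$. The following statements are equivalent.*

(i) *The system $h_i(x)\le0$, $i\in I$, satisfies Abadie's constraint qualification at every solution.*

(ii) *There are $L,\delta>0$ such that $H(S(\pi),S(0))\le L|\pi|$ whenever $|\pi|\le\delta$ and $S(\pi)\ne\emptyset$.*

*Proof.* By Li's theorem [16] (see [3, Lemma 12]), (i) holds if and only if, for some $L$,

$$\operatorname{dist}(x,S(0))\le L\max_i(h_i(x))_+\qquad\text{for } x\in\mathbb R^n.\tag{17}$$

Theorem 13 and (17) together give (ii).

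Conversely, (ii) gives (17) whenever $\tau:=\max_i(h_i(x))_+\le\delta$. If $\tau>\delta$, let $\bar x$ be the projection of $x$ onto $S(0)$. The point $\bar x+(\delta/\tau)(x-\bar x)$ violates the inequalities by at most $\delta$, and its projection is also $\bar x$. Applying the bound at this point gives (17) at $x$. ∎

*Remark.* The first part of Theorem 13 also covers the constraints of geometric programming, which are logarithms of sums of exponentials of affine functions.

The hypothesis on the null spaces cannot be dropped, even for quartic polynomials. Let

$$h(x,y)=x^4+y^4+y^2(x^2-x+2).$$

Its Hessian has nonnegative diagonal entries and determinant at least $y^2(132x^2+12x+4)\ge0$, so $h$ is convex. The system $h\le0$, $-y\le0$ has the origin as its only solution. For $t>0$, change the right-hand sides to $\min_xh(x,t)=O(t^2)$ and $-t$. The only solution is then $(x_t,t)$, where $4x_t^3+t^2(2x_t-1)=0$. Thus $x_t\sim(t^2/4)^{1/3}$, and (16) fails.

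## REFERENCES

1. F. Alvarez, Absolute minimizer in convex programming by exponential penalty, *J. Convex Anal.* **7** (2000), 197–202.
2. B. Bank, J. Guddat, D. Klatte, B. Kummer, and K. Tammer, "Non-Linear Parametric Optimization," Birkhäuser, Basel, 1983.
3. M. Bartelt and W. Li, Abadie's constraint qualification, Hoffman's error bounds, and Hausdorff strong unicity, *J. Approx. Theory* **97** (1999), 140–157.
4. M. Bartelt and W. Li, Exact order of Hoffman's error bounds for elliptic quadratic inequalities derived from vector-valued Chebyshev approximation, *Math. Program.* **88** (2000), 223–253.
5. M. Bartelt and J. Swetits, Lipschitz continuity and Gateaux differentiability of the best approximation operator in vector-valued Chebyshev approximation, *J. Approx. Theory* **148** (2007), 177–193.
6. M. Bartelt and J. Swetits, Lipschitz continuity of the best approximation operator in vector-valued Chebyshev approximation, *J. Approx. Theory* **152** (2008), 161–166.
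7. D. P. Bertsekas and P. Tseng, Set intersection theorems and existence of optimal solutions, *Math. Program.* **110** (2007), 287–314.
8. J. Bochnak, M. Coste, and M.-F. Roy, "Real Algebraic Geometry," Springer-Verlag, Berlin, 1998.
9. J. Descloux, Approximations in $L^p$ and Chebyshev approximations, *J. Soc. Indust. Appl. Math.* **11** (1963), 1017–1026.
10. L. van den Dries, "Tame Topology and O-minimal Structures," Cambridge Univ. Press, Cambridge, 1998.
11. A. Egger and R. Huotari, Rate of convergence of the discrete Pólya algorithm, *J. Approx. Theory* **60** (1990), 24–30.
12. M. Finzel and W. Li, Piecewise affine selections for piecewise polyhedral multifunctions and metric projections, *J. Convex Anal.* **7** (2000), 73–94.
13. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* **49** (1952), 263–265.
14. E. Kohlberg, On the nucleolus of a characteristic function game, *SIAM J. Appl. Math.* **20** (1971), 62–66.
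15. W. Li, Hoffman's theorem and metric projections in polyhedral spaces, *J. Approx. Theory* **75** (1993), 107–111.
16. W. Li, Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities, *SIAM J. Optim.* **7** (1997), 966–978.
17. Z.-Q. Luo and S. Zhang, On extensions of the Frank–Wolfe theorems, *Comput. Optim. Appl.* **13** (1999), 87–110.
18. D. J. Newman and H. S. Shapiro, Some theorems on Chebyshev approximation, *Duke Math. J.* **30** (1963), 673–681.
19. J. R. Rice, Tchebycheff approximation in a compact metric space, *Bull. Amer. Math. Soc.* **68** (1962), 405–410.
20. S. M. Robinson, Generalized equations and their solutions, II. Applications to nonlinear programming, *Math. Programming Stud.* **19** (1982), 200–221.
21. S. Sheffield and C. K. Smart, Vector-valued optimal Lipschitz extensions, *Comm. Pure Appl. Math.* **65** (2012), 128–154.
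22. S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Programming* **74** (1996), 79–120.
23. T. Wang and J.-S. Pang, Global error bounds for convex quadratic inequality systems, *Optimization* **31** (1994), 1–12.
24. A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* **9** (1996), 1051–1094.
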